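# Asymptotic Normality and Consistency of Dirichlet Posteriors for Data Censored by General Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each member of a sample from $F_0$ is either observed exactly or reported to lie in a set of positive probability, by a coarsening-at-random mechanism common to all subjects. The sets may have any shape and the sample space any dimension. We study the posterior under a mixture of Dirichlet priors with bounded total mass.

When every value has probability at least $p>0$ of being observed exactly, we bound the distance between the posterior law of a linear functional with a bounded least favorable direction and the efficient normal law. No smoothness or entropy condition is used. The bound gives a Bernstein–von Mises theorem if sets of probability at most $x$ are reported with probability $o(\sqrt x)$, and a family of examples shows that this threshold is sharp. If the mean number of censoring sets per subject is finite, all bounded linear functionals are covered, the error is $O(n^{-1/2})$, and the limit theorem holds over countable bounded Donsker classes.

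With no lower bound on the chance of exact observation, we give a necessary and sufficient condition for a single Dirichlet prior to be consistent for all estimable functionals. The condition is sufficient for mixtures when it holds for a common minorant of the parameter measures. Consistency of every component is not sufficient: the exponential–gamma mixture of Doss (1994) is inconsistent at a heavy-tailed $F_0$ under a simple inspection scheme.

*Key words and phrases.* Dirichlet prior, incomplete data, coarsening at random, Bernstein–von Mises theorem, posterior consistency.

## 1. Introduction and summary.

In many studies the variable of interest is recorded exactly for some subjects, while for the others one learns only a set that contains it. The set is a half-line under right or double censoring, an interval under periodic inspection, and a rectangle when several event times are inspected together. It can be much less regular when a measurement is masked or partly classified.

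Doss (1994) treated set-valued observations in one Bayesian framework. He gave the unknown distribution $F$ a mixture of the Dirichlet priors of Ferguson (1973), centered on a parametric family, and constructed a Markov chain that converges to the posterior. Two questions remain once the chain has converged: is the posterior near the true distribution $F_0$, and are its intervals valid confidence intervals? Doss raised the first in his closing section, recalling that for complete data Freedman and Diaconis (1983) had proved consistency when the Dirichlet parameters have bounded total mass. His comparison of posterior and frequentist intervals raises the second.

The answers obtained so far depend on the pattern of censoring. For complete data, asymptotic normality of the posterior goes back to Lo (1983); see also Ray and van der Vaart (2021). For right censoring, conjugacy underlies the results of Susarla and Van Ryzin (1978), Ghosh and Ramamoorthi (1995) and Kim and Lee (2004). The closest earlier work is that of Kim (2009), who proved a Bernstein–von Mises theorem for doubly censored data by identifying the posterior with one induced by a Dirichlet prior on the law of the observables. If nothing is observed exactly, the model is dominated and the method of Schwartz (1965) applies; Ghosal and van der Vaart (2007) obtain rates for interval censoring in this way. When exact and censored observations are mixed, there is in general neither conjugacy nor domination. The corresponding theory for maximum likelihood [Gu and Zhang (1993), van der Vaart (1994), Huang (1999)] uses the form of the sets or empirical process conditions.

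We answer both questions without restricting the shape of the sets.

(i) Suppose every value has probability at least $p>0$ of being observed exactly. Theorem 1 is a finite-sample normal approximation to the posterior of a linear functional with a bounded least favorable direction, with the efficient center and variance. The error tends to zero if sets of probability at most $x$ are reported with probability $o(\sqrt x)$. Proposition 1 shows that this condition cannot be weakened. Theorem 2 is the version for processes, when the mean number of censoring sets is finite.

(ii) With no such lower bound, Theorem 3 shows that a single Dirichlet prior is consistent for every estimable functional exactly when a support condition holds. In particular, on the line a Dirichlet prior with full support is consistent at every $F_0$ under every independent inspection scheme that identifies $F$.

(iii) The theorem of Freedman and Diaconis extends to censored data if almost every value has some chance of being observed exactly (Corollary 1). It does not extend in general (Proposition 2).

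Throughout, subjects are independent and share one censoring mechanism, and the censoring sets have positive probability. The last restriction excludes the half-lines of bivariate right censoring, for which Pruitt showed that the Dirichlet posterior can be inconsistent; see Ghosh, Hjort, Messan and Ramamoorthi (2006).

The proofs use the exact observations to build a reference law, a weighted gamma process in the sense of Lo (1982). Relative to this law the censored observations form a dominated experiment. We may then average over them with $F$ held fixed, as Schwartz did, and so no entropy condition arises. An exact linear identity, related to that of van der Laan (1995), reduces the error in $F$ to the residual in the self-consistency equation of Turnbull (1976). This residual is essentially the drift of one sweep of Doss's sampler. We obtain its law by tilting the Dirichlet process [Tsilevich, Vershik and Yor (2001)] and applying Stein's method. Changes of variable in the prior are used in dominated models by Castillo and Rousseau (2015) and Franssen, Nguyen and van der Vaart (2024).

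Section 2 states the theorems and gives a representation of the posterior. Section 3 contains the two counterexamples. Sections 4 and 5 prove asymptotic normality and consistency. Section 6 considers what the parametric family contributes.

## 2. The posterior distribution and its limits.

### 2.1. Preliminaries.

The sample space $\mathcal X$ is a standard Borel space, and all functions are measurable. For a finite measure $G$, write $|G|$ for its mass, $Gf$ for $\int f\,dG$, and $wG$ for the measure with density $w$. Put $G(f\mid A)=G(f1_A)/G(A)$, with value 0 if $G(A)=0$. The supremum norm is $\|\cdot\|$ and the norm of $L^2(F_0)$ is $\|\cdot\|_2$.

A *censoring mechanism* is a $\sigma$-finite measure $\lambda$ on a standard Borel space of labels. Each label carries a subset of $\mathcal X$, membership being jointly measurable, and we write $A$ for both the label and its set. We require
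$$q(x)=\lambda\{A:x\in A\}\le1,\qquad\text{and put}\quad \pi=1-q.$$
Given $X=x$, the value $x$ is reported with probability $\pi(x)$. Otherwise a set is reported, according to the measure $1_A(x)\lambda(dA)$. This is a form of coarsening at random [Gill, van der Laan and Robins (1997)]. If $X\sim F$, the law $P_F$ of the report has exact part $\pi F$ and censored part $F(A)\lambda(dA)$.

For example, suppose that, independently of $X$, a random part of $\mathcal X$ is divided into $K$ cells. The cell containing $X$ is reported, and $X$ is seen exactly if it is in none of them. Then $\lambda$ is the intensity measure of the cells and $|\lambda|=EK$. Double censoring, middle censoring and partly interval-censored data are of this kind.

The reports $A_1,\dots,A_n$ are i.i.d. from $P_{F_0}$. For an exact report, $F(h\mid A_i)$ means $h(X_i)$. Let $x_1,\dots,x_r$ be the exact values and $\xi=\sum_j\delta_{x_j}$. The prior is
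$$F\sim\int\mathcal D_{\alpha_\theta}\,\nu(d\theta),\qquad 0<|\alpha_\theta|\le M,\tag{2.1}$$
and the posterior is
$$\Pi(d\theta,dF)\ \propto\ \prod_{i\ \mathrm{censored}}F(A_i)\ \mathcal D_{\alpha_\theta+\xi}(dF)\,\nu_{\mathbf x}(d\theta).\tag{2.2}$$
Here $\nu_{\mathbf x}$ is the update of $\nu$ by the exact values [Antoniak (1974); Doss (1994), Theorem 1]. Our theorems allow it to be any probability that depends measurably on those values. We assume that (2.2) can almost surely be normalized, as it can when each $\alpha_\theta$ charges each censoring set. Computing (2.2) does not require knowledge of $\lambda$.

We write $E$ for expectation over the data, $E_\Pi$ for posterior expectation, and $\mathbb E=EE_\Pi$.

### 2.2. The normal approximation.

For a bounded $h$, define a function $\hat h$ of the report by $\hat h(x)=h(x)$ and $\hat h(A)=F_0(h\mid A)$. The *information operator* is
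$$\mathcal Ih(x)=\pi(x)h(x)+\int1_A(x)\hat h(A)\,\lambda(dA).$$
It satisfies $F_0(g\,\mathcal Ih)=P_{F_0}(\hat g\hat h)$. The scores of the model are the $\hat g$ with $F_0g=0$. Hence, if $f=\mathcal Ih$, the efficient influence function of $Ff$ is $\hat h-F_0f$, and $h$ is the least favorable direction. Put
$$\hat F_nf=\frac1n\sum_{i=1}^n\hat h(A_i),\qquad\sigma^2=\operatorname{Var}\hat h(A_1).$$

Let $\tau(x)=\int F_0(A)1\{F_0(A)\le x\}\,\lambda(dA)$ be the probability of reporting a censoring set of probability at most $x$. Let
$$d_n=1+M+\int\min\{1,nF_0(A)\}\,\lambda(dA)=1+M+n\int_0^1\tau\Big(\frac1{nu}\Big)du.\tag{2.3}$$
Finally, $W_1$ denotes the Wasserstein distance of order 1.

**THEOREM 1.** *Assume $\pi\ge p>0$. Let $f=\mathcal Ih$, with $h$ bounded and $\sigma>0$. There is a constant $C_p$, depending only on $p$, such that for all $n\ge2$,*
$$E\,W_1\Big(\mathcal L\big(\sqrt n(Ff-\hat F_nf)\mid\text{data}\big),\ N(0,\sigma^2)\Big)\le C_p\,\frac{\|h\|^2}{\sigma}\,\frac{d_n}{\sqrt n}.\tag{2.4}$$
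*In particular, the left side tends to 0 if $\tau(x)=o(\sqrt x)$ as $x\downarrow0$.*

The last assertion follows from (2.3) by dominated convergence. The next lemma gives a condition under which every bounded $f$ has the required form.

**LEMMA 1.** *Assume $\pi\ge p>0$ and that, for some $\delta>0$,*
$$\kappa=\sup_x\lambda\{A:x\in A,\ 0<F_0(A)<\delta\}<p.\tag{2.5}$$
*Then $\mathcal I$ has a bounded inverse on the bounded functions, and $\|\mathcal I^{-1}f\|_2\le\|f\|_2/p$.*

PROOF. On $L^2(F_0)$ the operator is self-adjoint and $p\|h\|_2^2\le F_0(h\mathcal Ih)\le\|h\|_2^2$. It therefore has an inverse of norm at most $1/p$.

Write $\mathcal I=\pi+\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ integrates over the sets with $0<F_0(A)<\delta$. The norm of $\mathcal K_1$ on bounded functions is at most $\kappa$. The same holds on $L^2$, since Jensen's inequality gives $0\le F_0(h\mathcal K_1h)\le\kappa\|h\|_2^2$. Thus one Neumann series inverts $\pi+\mathcal K_1$ on both spaces. Also $\|\mathcal K_2h\|\le\delta^{-1/2}\|h\|_2$.

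If $f$ is bounded and $h_0$ solves $\mathcal Ih_0=f$ in $L^2$, then $h=(\pi+\mathcal K_1)^{-1}(f-\mathcal K_2h_0)$ is a version of $h_0$, is bounded by a multiple of $\|f\|$, and solves the equation everywhere. If $\mathcal Ih=0$, then $h=0$ almost everywhere, so $\pi h=\mathcal Ih=0$ everywhere. □

Condition (2.5) holds if $\lambda$ is finite, or if $p>1/2$.

**THEOREM 2.** *Assume $\pi\ge p>0$ and $|\lambda|<\infty$. Let $\mathcal F$ be a countable, uniformly bounded $F_0$-Donsker class. Then $\sqrt n(\hat F_n-F_0)$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process. The posterior law of $\sqrt n(F-\hat F_n)$ converges to the same limit in the bounded Lipschitz metric, in probability.*

REMARKS.

1. When the bound (2.4) tends to 0, the posterior mean is $\hat F_nf+o_P(n^{-1/2})$ and so is efficient. Intervals between posterior quantiles have asymptotically correct coverage.

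2. Since $C_p$ depends only on $p$, the space, the mechanism, the prior and $F_0$ may all change with $n$ in (2.4).

3. In the model with $K$ cells, (2.5) holds if $K<\infty$ almost surely, and $d_n\le1+M+E\min(K,n)$. Thus $\pi\ge p$ and $E\sqrt K<\infty$ give the Bernstein–von Mises theorem for every bounded $f$. If $EK<\infty$, the error in (2.4) is $O(n^{-1/2})$.

4. If follow-up ends at time $t_0$, merge $(t_0,\infty)$ into one point and count the report $(t_0,\infty)$ as exact. The posterior keeps the form (2.2), and $\pi\ge p$ is needed only on the merged space.

### 2.3. Consistency.

We now allow $\pi$ to vanish. Call $f$ *estimable* if
$$f(x)=\pi(x)\phi(x)+\int1_A(x)\phi(A)\,\lambda(dA)\tag{2.6}$$
for a bounded function $\phi$ of the report, so that $Ff=P_F\phi$. Say that the posterior is *consistent for $f$* if $\Pi(|Ff-F_0f|>\eta)\to0$ almost surely for each $\eta>0$.

**THEOREM 3.** *Let $\alpha_*$ be a measure, possibly zero, with $\alpha_\theta\ge\alpha_*$ for all $\theta$. The posterior is consistent for every estimable $f$ if*

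(S) *$P_{F_0}$ is a total variation limit of laws $P_H$, where the $H$ are probabilities with $H\ll\alpha_*+\pi F_0$.*

*For a single Dirichlet prior $\mathcal D_\alpha$, with $\alpha_*=\alpha$, condition (S) is also necessary.*

On the line or the positive half-line, an *inspection scheme* is a random closed set $\mathcal T$ of observation times, independent of $X$. Each gap $(l,u)$ of $\mathcal T$ gives a censoring set $(l,u]$, and values in none of these sets are seen exactly.

**COROLLARY 1.** (a) *If $\pi>0$ almost everywhere $[F_0]$, then under every prior (2.1) the posterior is consistent for every bounded $f$.*

(b) *Under an inspection scheme, suppose that the $\alpha_\theta$ have a common minorant $\alpha_*$ that charges every open interval. Then the posterior is almost surely consistent in the weak topology at every $F_0$ if and only if $\mathcal T$ meets each open interval with positive probability.*

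PROOF. (a) Condition (S) holds with $H=F_0$. The functions $f1\{\pi\ge\delta\}$ and $1\{\pi\ge\delta\}$ are estimable. Now let $\delta\downarrow0$.

(b) If $\pi(x)=0$, the $L^1$ distance between $P_{\delta_x}$ and $P_{\delta_{x'}}$ is $2\lambda\{A:x\in A,\ x'\notin A\}$, which decreases to 0 as $x'\uparrow x$. Move the mass of $F_0$ at each such $x$ to $\alpha_*(\cdot\mid(x-1/j,x))$ and let $j\to\infty$. This proves (S).

We may include $\mathcal T$ in the label, since this does not change (2.2). For $s<t$, let $c$ be the first point of $\mathcal T\cap[s,t]$, and put $f(x)=P(x\le c\mid\mathcal T\cap[s,t]\ne\emptyset)$. The event $\{X\le c\}$ is determined by $\mathcal T$ and the report, so $f$ is estimable. Also $1\{x\le s\}\le f(x)\le1\{x\le t\}$. Taking rational $s,t$ gives weak consistency. Conversely, distributions that differ only inside an interval that is never inspected have the same $P_F$. □

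### 2.4. A representation of the posterior.

Let $\Gamma_\gamma$ be the law of the gamma random measure with finite shape measure $\gamma$. Thus
$$\int e^{-Gv}\,\Gamma_\gamma(dG)=\exp\{-\gamma(\log(1+v))\}$$
for bounded $v$ with $\inf v>-1$. Under $\Gamma_\gamma$, the mass $|G|$ is gamma with shape $|\gamma|$ and is independent of $F=G/|G|\sim\mathcal D_\gamma$. If $w$ is bounded away from 0 and $\infty$, comparison of Laplace functionals shows that the law of $wG$ has density
$$\exp\{-\gamma(\log w)-G(1/w-1)\}\tag{2.7}$$
with respect to $\Gamma_\gamma$.

Choose a collection $\mathcal R$ of censoring sets, which may depend on the exact values. A censored report is *retained* if it belongs to $\mathcal R$ and is *set aside* otherwise. Let $m$ and $s$ be the numbers of these two kinds, so that $r+s+m=n$, and number the retained sets $A_1,\dots,A_m$. Let $\mathcal B$ be the $\sigma$-field generated by the kind of each report, the exact values and the sets that were set aside. Given $\mathcal B$, the retained sets are i.i.d. on $\mathcal R$ with law
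$$a^{-1}F_0(A)\lambda(dA),\qquad a=\int_{\mathcal R}F_0(A)\lambda(dA).$$

The conjugacy relation $F(dz)\mathcal D_\gamma(dF)=|\gamma|^{-1}\gamma(dz)\mathcal D_{\gamma+\delta_z}(dF)$ absorbs the sets that were set aside. It turns (2.2) into
$$\Pi\ \propto\ \prod_{i\le m}F(A_i)\,\mathcal D_{\beta+\xi}(dF)\,\Lambda_0(d\theta,d\beta),\tag{2.8}$$
where $\Lambda_0$ is $\mathcal B$-measurable and $\beta$ is $\alpha_\theta$ plus $s$ unit atoms. We work on the $\mathcal B$-measurable event that $r+s+\inf_\theta|\alpha_\theta|>0$. It always occurs in Section 4, and it occurs almost surely for all large $n$ in Section 5.

Fix $\varepsilon\ge0$ with $\inf\pi+\varepsilon>0$, and put $w=1/(\pi+\varepsilon)$. Under $Q_\beta$, let
$$G=G_1+G_2,\qquad G_1=\sum_{j\le r}w(x_j)e_j\delta_{x_j},\qquad G_2=wG',$$
where the $e_j$ are standard exponential, $G'\sim\Gamma_\beta$, and all are independent. Define
$$L(G)=c_n\,e^{-Gq}\prod_{i\le m}\frac{G(A_i)}{nF_0(A_i)},\qquad c_n=(ena/m)^m,$$
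with $c_n=1$ if $m=0$.

**LEMMA 2.** (a) *There is a $\mathcal B$-measurable mixture $Q$ of the $Q_\beta$, over $(\theta,\beta)$, with the following property. If $Z=E_QL$, then $(\theta,G/|G|)$ has the posterior law under $LQ/Z$. If $\varepsilon=0$, then under $LQ/Z$ and given $\theta$, the mass $|G|$ is gamma with shape $n+|\alpha_\theta|$.*

(b) *For fixed $G$ and bounded $\psi\ge0$, which may depend on $G$,*
$$E\Big[L(G)\prod_{i\le m}\psi(A_i)\,\Big|\,\mathcal B\Big]\le\exp\int(\psi(A)-1)G(A)\,\lambda(dA).\tag{2.9}$$

PROOF. (a) Put $\gamma=\beta+\xi$. Since $1/w-1=\varepsilon-q$, formula (2.7) gives
$$e^{-Gq}Q_\beta(dG)=e^{-\gamma(\log w)}e^{-\varepsilon|G|}\Gamma_\gamma(dG).\tag{2.10}$$
Multiply by $\prod G(A_i)=|G|^m\prod F(A_i)$ and integrate out $|G|$. The result is $k(\beta)\prod F(A_i)\mathcal D_\gamma(dF)$, where
$$k(\beta)=e^{-\gamma(\log w)}\int|G|^me^{-\varepsilon|G|}\,\Gamma_\gamma(dG).$$
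This factor depends only on $\mathcal B$ and $\beta$, and is bounded away from 0 and $\infty$ as $\beta$ varies. Mixing with the probability proportional to $\Lambda_0/k$ gives (2.8). The law of $|G|$ is read off from the same calculation.

(b) Put $u=\int\psi(A)G(A)\lambda(dA)$. The left side is at most $(eu/m)^me^{-Gq}\le e^{u-Gq}$, and $Gq=\int G(A)\lambda(dA)$. □

From now on $\Pi$ also denotes $LQ/Z$.

## 3. Illustration on two counterexamples.

The first example concerns small sets. Let $\mathcal X=\{\pm1,\pm2,\dots\}$, and erase the sign of each observation independently with probability $1/3$. For any positive probabilities $p_k$ summing to 1, let $F_0\{k\}=p_k/4$ and $F_0\{-k\}=3p_k/4$. Take the prior $\mathcal D_\alpha$ with $\alpha\{k\}=\alpha\{-k\}=a_k>0$ and $M=|\alpha|$, and take $f=1\{x>0\}$. Here $\pi=2/3$, so Lemma 1 applies, and $\tau(x)=\frac13\sum_{p_k\le x}p_k$.

**PROPOSITION 1.** *In this model, the posterior law of $\sqrt n(Ff-\hat F_nf)$ converges weakly in probability to $N(0,\sigma^2)$ if and only if $\tau(x)=o(\sqrt x)$.*

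PROOF. Sufficiency is Theorem 1. For necessity, let $N_k$ count the subjects with $|X|=k$, and let $N_k'$ count those among them who are observed exactly. The posterior law of the masses $m_k=F\{-k,k\}$ is Dirichlet with parameters $2a_k+N_k$. The ratios $\omega_k=F\{k\}/m_k$ are independent beta variables, independent of the masses.

Condition only on the counts $(N_k,N'_k)$, averaging over the observed signs. The independence persists. The variance of $\omega_k$ is at most $1/(1+N_k')$, and its mean is
$$\bar\omega_k=\frac{a_k+N_k'/4}{2a_k+N_k'}\ge\frac14.$$
Write $Ff-1/4=B+V$, where $B=\sum m_k(\bar\omega_k-1/4)\ge0$ and $V=\sum m_k(\omega_k-\bar\omega_k)$. Then $\mathbb EV=0$. Since $E[(1+N_k')^{-1}\mid N_k]\le\frac32(1+N_k)^{-1}$,
$$\mathbb EV^2\le\frac32\,E\sum_k\frac{(N_k+2a_k)(N_k+2a_k+1)}{(N_k+1)(n+M)^2}\le\frac{3(1+M)}{2n}.$$

If $\tau(x)\ne o(\sqrt x)$, then $\tau_n=\sum_{p_k\le1/n}p_k\ge c/\sqrt n$ along a subsequence, to which we pass. We have
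$$B\ge B'=\tfrac14\sum_{p_k\le1/n}m_k1\{N_k'=0\}.$$
The identity $E[N_k;N_k'=0]=\frac13np_k(1-\frac23p_k)^{n-1}$ gives $\mathbb EB'\ge c'\tau_n$. With $N\sim\text{Binomial}(n,\tau_n)$, we also have $\mathbb EB'^2\le E(N+M+1)^2/n^2\le C\tau_n^2$. By the Paley–Zygmund inequality, $\mathbb E\min(\sqrt nB,1)$ is bounded away from 0.

Thus $Y_n=\min(\sqrt nB,1)+\sqrt nV$ is bounded in $L^2$, and each of its limit laws has positive mean. But $Y_n\le\sqrt n(Ff-1/4)$, and the asserted convergence would make the right side tend unconditionally to $N(0,2\sigma^2)$. This is a contradiction. □

The second example uses the prior of Doss's data analysis: $\alpha_\theta(dx)=M\theta e^{-\theta x}dx$ on $(0,\infty)$, with $\nu$ a gamma law of shape $a_0$ and rate $b_0$. Each subject is inspected at a time $T$ uniform on $(0,1)$ and is followed continuously from time 1 on. Thus $\mathcal T=\{T\}\cup[1,\infty)$. By Corollary 1, each component $\mathcal D_{\alpha_\theta}$ is consistent at every $F_0$.

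**PROPOSITION 2.** *Let $F_0$ have density $1/2$ on $(0,1]$, and let $F_0(x,\infty)=\frac12(1+\log x)^{-1/2}$ for $x\ge1$. Let $J=(1/4,3/4]$. For all $M,a_0,b_0>0$, the posterior mean of $F(J)$ tends to 0 almost surely, although $F_0(J)=1/4$.*

PROOF. The law $\nu_{\mathbf x}$ is gamma with shape $a_1=a_0+r$ and rate $b_1=b_0+\sum x_j$. Let $(0,u]$ be the intersection of the reported sets $(0,T_i]$, and $(v,1]$ the intersection of the reported sets $(T_i,1]$. By the Borel–Cantelli lemmas, almost surely for all large $n$,
$$b_1\ge\exp(n^{3/2}),\qquad n^{-3}\le u\le\tfrac14,\qquad n^{-3}\le1-v\le\tfrac14.$$

Partition the censored subjects according to ties among their latent values. Since $\xi(0,1]=0$, the Pólya urn formula gives $\theta$ and the partition a posterior weight proportional to
$$\nu_{\mathbf x}(d\theta)\prod_{\text{blocks }B}(\#B-1)!\ \alpha_\theta\Big(\bigcap_{i\in B}A_i\Big).$$
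A single block has weight 0. For the partition into left and right sets, the product is at least $(M\theta e^{-\theta})^2n^{-6}$. The factors $\prod(\#B-1)!$ sum to at most $n!$, and $\alpha_\theta(0,1]\le M\min(\theta,1)$. So the products for partitions with three or more blocks sum to at most $n!(M\theta)^3(1+M)^n$. The posterior probability of three or more blocks is therefore at most
$$n!\,n^6(1+M)^{n+1}\frac{\int\theta^3\,d\nu_{\mathbf x}}{\int\theta^2e^{-2\theta}\,d\nu_{\mathbf x}}=n!\,n^6(1+M)^{n+1}\,\frac{a_1+2}{b_1}\Big(1+\frac2{b_1}\Big)^{a_1+2}\to0.$$
With two blocks, one latent value lies in $(0,u]$ and the other in $(v,1]$. Then none lies in $J$, and the conditional mean of $F(J)$ is at most $M/(M+n)$. □

## 4. Convergence to the normal distribution.

Assume $\pi\ge p$. Constants $C$ depend only on $p$. In Section 2.4 take $\varepsilon=0$, and retain precisely the sets that contain an exact value:
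$$\mathcal R=\{A:\xi(A)\ge1\}.$$
Write $k_A=nF_0(A)$. Then
$$Es\le\int k_A(1-pF_0(A))^{n-1}\lambda(dA)\le Cd_n.\tag{4.1}$$

For fixed $A$, under $EE_Q$, the variable $G_1(A)$ is a sum over subjects of i.i.d. nonnegative terms. Each term has mean $F_0(A)$ and second moment at most $2F_0(A)/p$. We first use this to bound the normalizing constant.

**LEMMA 3.** $E\log Z\ge-Cd_n$.

PROOF. Put $R_i=G_1(A_i)/k_{A_i}$ and $\rho(x)=x-1-\log x$. By Jensen's inequality and $G\ge G_1$,
$$\log Z\ge(\log c_n-m)+E_Q\Big[\sum_{i\le m}R_i-G_1q\Big]-E_Q\sum_{i\le m}\rho(R_i)-\frac{M+s}p.\tag{4.2}$$
The last term is covered by (4.1). We bound the expectations of the other three. Let $q_0=F_0q$.

The first term is 0 if $a=0$. Otherwise
$$\log c_n-m=m\log\frac{na}m\ge-(m-na)-\frac{(m-na)^2}{na}.$$
A set is no more likely to contain an exact value from $n-1$ subjects than from $n$, so $Em\le nEa$. Given the exact values, $m$ is binomial with parameters $N=n-r$ and $a/q_0$. Hence
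$$E\frac{(m-na)^2}{na}\le E\frac{N+(N-nq_0)^2}{nq_0}\le2.$$
The first term therefore has expectation at least $-2$.

Since $G_1$ vanishes on the sets that were set aside, $\sum R_i$ may be extended over all censored reports. The second term then has expectation $(n-1)q_0-nq_0\ge-1$.

For the third term, let $U$ be $G_1(A)$ formed from $n-1$ subjects, and write $k=k_A$. We have
$$EE_Q\sum_{i\le m}\rho(R_i)=\int k\,E[\rho(U/k);\,U>0]\,\lambda(dA).$$
It suffices to show that $E[\rho(U/k);U>0]\le C\min(1,1/k)$. On $\{U>0\}$ we have $U\ge e_*$, the standard exponential variable attached to the first exact value in $A$.

If $k\le1$, the inequality $\rho(x)\le x+\log^-x$ gives the bound $1+E\log^-e_*$.

If $k>1$, then $EU\ge k/2$ and $E(U-k)^2\le3k/p$. Since $\rho(x)\le(x-1)^2/x$, the event $\{U\ge k/4\}$ contributes at most $12/(pk)$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $P(U<k/4)\le e^{-pk/64}$. On $\{0<U<k/4\}$ we have $\rho(U/k)\le\log k+\log^-e_*$. By the Cauchy–Schwarz inequality this event contributes at most $C(1+\log k)e^{-pk/128}\le C/k$. □

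For an integrable function $\Phi$ of the data and $(\theta,G)$, Jensen's inequality gives $E_\Pi\Phi\le\log E_Q(Le^\Phi)-\log Z$. A second application, with Lemma 3, yields
$$\mathbb E\Phi\le E\log E\big[E_Q(Le^\Phi)\mid\mathcal B\big]+Cd_n.\tag{4.3}$$
Because $Q$ is $\mathcal B$-measurable, (2.9) can be applied inside $E_Q$. In particular, if $\Phi$ depends only on $(\theta,G)$,
$$\mathbb E\Phi\le E\log E_Qe^\Phi+Cd_n.\tag{4.4}$$

By homogeneity assume $\|h\|=1/2$. Put
$$D(A)=G(h\mid A)-\hat h(A),\qquad\Delta(G)=\int D(A)^2G(A)\,\lambda(dA),$$
with $D=0$ for exact reports. Then $|D|\le1$ and $\Delta(G)\le|G|$. Since $f=\mathcal Ih$, we have the exact identity
$$\int D(A)G(A)\,\lambda(dA)=G(h-f).\tag{4.5}$$
Define the self-consistency residual $S_h$ and a remainder $T$ by
$$S_h=\sum_{i=1}^nF(h\mid A_i)-nFh,\qquad T=\sum_{i=1}^nD(A_i)-nF(h-f).$$
These definitions give
$$n(Ff-\hat F_nf)=T-S_h.\tag{4.6}$$

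**LEMMA 4.** $\mathbb E|T|\le Cd_n$ *and* $\mathbb E\sum_{i=1}^nD(A_i)^2\le Cd_n$.

PROOF. We first show that
$$\mathbb E\Delta(G)\le Cd_n.\tag{4.7}$$
Put $h_A=(h-\hat h(A))1_A$, so that $\Delta(G)=\int(Gh_A)^2/G(A)\,\lambda(dA)$. The function $u^2/v$ is subadditive in $(u,v)$, and so $\Delta(G)\le\Delta(G_1)+|G_2|$.

Under $EE_Q$, the variable $(G_1h_A)^2/G_1(A)$ is at most $G_1(A)$, so its mean is at most $k_A$. Its mean is also at most $8/p$. To see this, note that $G_1h_A$ is centered with variance at most $2k_A/p$, so the event $\{G_1(A)\ge k_A/2\}$ contributes at most $4/p$. The complementary event contributes at most $(k_A/2)P(G_1(A)<k_A/2)\le4/p$, by Chebyshev's inequality. Hence
$$EE_Q\Delta(G_1)\le Cd_n.\tag{4.8}$$

Now fix the exact values and put $b_j=(w(x_j)e_j)^{1/2}$. For each $A$, the function
$$b\mapsto\sum_{j:x_j\in A}b_j^2h_A(x_j)\Big/\Big(\sum_{j:x_j\in A}b_j^2\Big)^{1/2}$$
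has gradient of norm at most 3 and involves only the coordinates with $x_j\in A$. Also $\lambda\{A:x_j\in A\}\le1$ for each $j$. The triangle inequality in $L^2(\lambda)$ therefore shows that $\Delta(G_1)^{1/2}$ is 3-Lipschitz in $b$.

Write $e_j=|N_j|^2/2$ with independent bivariate standard normal $N_j$. Then $\Delta(G_1)^{1/2}$ is a Lipschitz function of a standard normal vector, with squared constant $9/(2p)$. By Gaussian concentration [Boucheron, Lugosi and Massart (2013), Theorem 5.6], it exceeds its mean by $u$ with probability at most $e^{-pu^2/9}$. For $t=p/36$ this gives
$$E_Qe^{t\Delta(G_1)}\le2\exp\{2tE_Q\Delta(G_1)\}.$$
Moreover $E_Qe^{t|G_2|}\le2^{M+s}$, and $G_1$ and $G_2$ are independent under $Q$. Now (4.7) follows from (4.4) with $\Phi=t\Delta(G)$, together with (4.1) and (4.8).

Next apply (2.9) with $\psi=e^{\pm D}$. By (4.5) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\Big[L\exp\Big\{\pm\Big(\sum_{i\le m}D(A_i)-G(h-f)\Big)-\Delta(G)\Big\}\,\Big|\,\mathcal B\Big]\le1.$$
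Add the two inequalities and use (4.3) and (4.7). We obtain
$$\mathbb E\Big|\sum_{i\le m}D(A_i)-G(h-f)\Big|\le Cd_n.$$
Similarly, $\psi=e^{D^2}\le1+2D^2$ gives $\mathbb E\sum_{i\le m}D(A_i)^2\le2\mathbb E\Delta(G)+Cd_n$. The reports that were set aside change either sum by at most $s$.

It remains to replace $G$ by $nF$. By (4.5), $|G(h-f)|^2\le|G|\Delta(G)$. Thus
$$|G(h-f)-nF(h-f)|\le\Delta(G)+(|G|-n)^2/|G|.$$
By Lemma 2(a), the last term has posterior mean at most $M+n/(n-1)\le M+2$. □

PROOF OF THEOREM 1. Let $F_t=e^{th}F/F(e^{th})$. Apply (2.7) with $w=e^{-th}$ and integrate out $|G|$. For bounded $\Phi$ this gives
$$\int\Phi(F_t)\,e^{t\gamma h}(Fe^{th})^{-|\gamma|}\,\mathcal D_\gamma(dF)=\int\Phi\,d\mathcal D_\gamma.$$
Take $\gamma=\alpha_\theta+\xi$ and include the censored likelihood in $\Phi$. Then
$$E_\Pi\Big[\Phi(F_t)\,e^{t\alpha_\theta h}(Fe^{th})^{-|\alpha_\theta|}\prod_{i=1}^n\frac{F(e^{th}\mid A_i)}{Fe^{th}}\Big]=E_\Pi\Phi(F).\tag{4.9}$$

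Put $Y=S_h/\sqrt n$, $b=\alpha_\theta h-|\alpha_\theta|Fh$, and
$$v=\operatorname{Var}_Fh-\frac1n\sum_{i=1}^n\operatorname{Var}_F(h\mid A_i).$$
We have $|b|\le M$ and $|v|\le1/4$, and the derivative of $S_h(F_t)$ at $t=0$ is $-nv$. Take $\Phi=\psi(Y)$ in (4.9), with $\psi$ continuously differentiable, and differentiate at 0. This is legitimate because, for fixed $n$, the integrand and its derivative are uniformly bounded near $t=0$. The result is
$$E_\Pi\big[(Y+b/\sqrt n)\,\psi(Y)\big]=E_\Pi\big[v\,\psi'(Y)\big].\tag{4.10}$$
The choice $\psi(y)=y$ gives
$$E_\Pi S_h^2\le2nE_\Pi v+M^2\le n+M^2.\tag{4.11}$$
The same argument bounds $E_\Pi S_{h^2}^2$ by $n+M^2$.

We can write
$$v=-\frac{S_{h^2}}n+\frac1n\sum_iF(h\mid A_i)^2-\Big(\frac1n\sum_iF(h\mid A_i)-\frac{S_h}n\Big)^2.$$
By Lemma 4, replacing each $F(h\mid A_i)$ by $\hat h(A_i)$ in the two averages has an expected cost of at most $C(d_n/n)^{1/2}$. The sample variance of the $\hat h(A_i)$ is within $C/\sqrt n$ of $\sigma^2$ in mean. With (4.11), this gives
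$$\mathbb E|v-\sigma^2|\le Cd_n/\sqrt n.\tag{4.12}$$

For a 1-Lipschitz $g$, Stein's equation
$$\sigma^2\psi'(y)-y\psi(y)=g(y)-\int g\,dN(0,\sigma^2)$$
has a continuously differentiable solution with $\|\psi\|\le2$ and $\|\psi'\|\le1/\sigma$ [Chen, Goldstein and Shao (2011), Lemma 2.4, rescaled]. By (4.10),
$$W_1\big(\mathcal L(Y\mid\text{data}),N(0,\sigma^2)\big)\le\sigma^{-1}E_\Pi|v-\sigma^2|+2M/\sqrt n.$$
Since $\sigma\le1/2$, combining this with (4.6), (4.12) and Lemma 4 proves (2.4). □

PROOF OF THEOREM 2. Lemma 1 applies and $d_n$ is bounded. Theorem 1 and the Cramér–Wold device give convergence of the finite-dimensional posterior laws. Linear combinations with $\sigma=0$ are covered by (4.6), (4.11), (4.12) and Lemma 4. It therefore suffices to prove unconditional asymptotic equicontinuity, in $\|\cdot\|_2$, of $\sqrt n(F-F_0)$ and of $\sqrt n(\hat F_n-F_0)$.

We use three standard facts about uniformly bounded Donsker classes [van der Vaart and Wellner (1996), Sections 2.3, 2.9 and 2.10]. They are preserved by sums and by multiplication by a bounded function. They remain Donsker after multiplication by independent exponential weights. Their empirical processes are asymptotically equicontinuous in mean.

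Under $EE_Q$, the sum $G_1f$ has i.i.d. terms $1\{\text{exact}\}\,e\,f(X)/\pi(X)$, with mean $F_0f$. By the first two facts, $\sqrt n(G_1/n-F_0)$ is asymptotically equicontinuous. Also $|G_2|=O_P(1)$ and $|G|/n=1+O_P(n^{-1/2})$. Hence $\sqrt n(F-F_0)$ is asymptotically equicontinuous under $EE_Q$.

For events $B_n$ in the space of $(\theta,G)$, inequality (4.4) with $\Phi=t1_{B_n}$ gives
$$t\,E\Pi(B_n)\le\log\{1+e^tEQ(B_n)\}+Cd_n.$$
Let $n\to\infty$ and then $t\to\infty$. We see that
$$EQ(B_n)\to0\quad\text{implies}\quad E\Pi(B_n)\to0.\tag{4.13}$$
This transfers the equicontinuity to the posterior.

For the centering, let $h_f=\mathcal I^{-1}f$. Then
$$h_f(x)=\frac1{\pi(x)}\Big(f(x)-\int1_A(x)\hat h_f(A)\,\lambda(dA)\Big).$$
The integral is the inner product in $L^2(\lambda)$ of $A\mapsto1_A(x)$, which has norm at most 1, with $\hat h_f$, which stays in a fixed ball. By the central limit theorem in Hilbert space, these inner products form a Donsker class. So $\{h_f\}$ is a uniformly bounded Donsker class, and $\|h_f-h_g\|_2\le\|f-g\|_2/p$. Finally, $\sqrt n(\hat F_nf-F_0f)$ is the conditional expectation, given the reports, of the empirical process of the true $X_i$ at $h_f$. The third fact and Jensen's inequality give its equicontinuity. □

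## 5. Consistency of the posterior distribution.

PROOF OF THEOREM 3. We begin with necessity. The laws $P_H$ with $H\ll\alpha+\pi F_0$ form a convex subset of $L^1(P_{\alpha/|\alpha|}+P_{F_0})$. If (S) fails, the Hahn–Banach theorem gives a bounded $\phi$ with $P_H\phi\le P_{F_0}\phi-1$ for all such $H$. The function $f$ in (2.6) then satisfies $f\le F_0f-1$ outside a null set of $\alpha+\pi F_0$. Almost surely the exact values avoid this set. By (2.2), $Ff\le F_0f-1$ has posterior probability 1 for every $n$.

For sufficiency, fix $0<\varepsilon\le1/4$ and use it in Section 2.4. The plan is to choose a nonrandom $\mathcal R$ for which $Z\ge e^{-13\varepsilon n}$ eventually, and then to apply (2.9).

*Step 1: the retained sets.* Take $H$ as in (S), with $P_H$ within $\delta$ of $P_{F_0}$ in $L^1$. Decompose it as $H=v\pi F_0+\mu$, with $\mu$ singular to $\pi F_0$. Then $\mu\ll\alpha_*$ and $\int|v\pi-1|\pi\,dF_0\le\delta$.

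Put $u=\max\{w,\min(v,b)\}$ and $H_1=u\pi F_0$. Since $(w-v)^+\le|1-v\pi|/\varepsilon$, we can take $\delta$ small and $b$ large enough that
$$|H_1|+|\mu|\le1+\varepsilon^3,\qquad\int\big(F_0(A)-H_1(A)-\mu(A)\big)^+\lambda(dA)\le\varepsilon^3.$$
Let
$$\mathcal R=\{A:F_0(A)\ge\kappa,\ H_1(A)+\mu(A)\ge(1-\varepsilon)F_0(A)\}.$$
By Markov's inequality, for small $\kappa>0$ a report is set aside with probability at most $2\varepsilon^2$. Put $c(A)=(H_1(A)-\varepsilon\kappa)^+$. Then
$$c(A)+\mu(A)\ge(1-2\varepsilon)F_0(A)\ge\kappa/2,\qquad A\in\mathcal R.\tag{5.1}$$

*Step 2: the mass supplied by the prior.* Suppose $\mu\ne0$ and let $N\sim\mathcal D_{\alpha_*}$. We claim that, with positive probability,
$$\int_{\mathcal R}\log^-\!\Big(\frac{c(A)+|\mu|N(A)}{F_0(A)}\Big)F_0(A)\,\lambda(dA)\le7\varepsilon.\tag{5.2}$$

By the construction of Sethuraman (1994),
$$N=\sum_{l\le J}P_l\delta_{V_l}+\Big(1-\sum_{l\le J}P_l\Big)N',$$
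where the weights, the $V_l\sim\alpha_*/|\alpha_*|$ and $N'\sim\mathcal D_{\alpha_*}$ are independent. Since $\mu\ll\alpha_*$, it is enough to prove the claim with the $V_l$ drawn from $\mu/|\mu|$. With positive probability, every $P_l\ge(1-\varepsilon)/J$ and $\sum P_l\le1-\varepsilon/2$. On that event the numerator in (5.2) is at least
$$c(A)+(1-\varepsilon)\frac{|\mu|}J\sum_{l\le J}1_A(V_l)+\frac\varepsilon2|\mu|N'(A).$$

Substitute this lower bound and let $J\to\infty$. By (5.1), for each $A$ the term $\log^-(\cdot)$ has an almost sure limit of at most $-\log\{(1-\varepsilon)(1-2\varepsilon)\}\le6\varepsilon$. It is dominated by $\log^-\{c(A)+\varepsilon|\mu|N'(A)/2\}$, whose expectation is bounded on $\mathcal R$. Indeed, either $c(A)\ge\kappa/4$ or $\mu(A)\ge\kappa/4$. In the latter case the first parameter $\alpha_*(A)$ of the beta variable $N'(A)$ is bounded away from 0, by absolute continuity. Dominated convergence makes the expected integral less than $7\varepsilon$ for large $J$, and the claim follows.

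Apply the strong law for each fixed $N$ satisfying (5.2), and then the theorems of Fubini and Fatou. Almost surely, for all large $n$,
$$\int\prod_{i\le m}\frac{c(A_i)+|\mu|N(A_i)}{F_0(A_i)}\,\mathcal D_{\alpha_*}(dN)\ge e^{-8\varepsilon n}.\tag{5.3}$$
If $\mu=0$, the product satisfies this bound directly by (5.1).

*Step 3: the normalizing constant.* Since $\beta\ge\alpha_*$, we may split $G_2$ into independent weighted gamma measures $G_*$ and $G_3$, with shapes $\alpha_*$ and $\beta-\alpha_*$. If $\mu=0$, take $G_*=0$ and $G_3=G_2$ instead. Drop $G_3$ from the product in $L$. Its remaining contribution is
$$E_Qe^{-G_3q}\ge e^{-(M+s)/\varepsilon}.$$

By (2.10), $e^{-G_*q}Q(dG_*)\ge\varepsilon^Me^{-\varepsilon|G_*|}\Gamma_{\alpha_*}(dG_*)$. Restrict $|G_*|$ to $[n|\mu|,n|\mu|+1]$. This leaves $N=G_*/|G_*|$ with law $\mathcal D_{\alpha_*}$ and contributes a factor $\exp\{-(1+\varepsilon)n|\mu|-o(n)\}$.

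Let $Q'$ be the law under which $G_1=\sum_ju(x_j)e_j\delta_{x_j}$. Since $u\ge w$, comparison of exponential densities gives
$$e^{-G_1q}\,dQ\ge\exp\Big\{\sum_je_j-(1+\varepsilon)|G_1|\Big\}\,dQ'.$$
Consider the event that
$$\sum_je_j\ge nF_0\pi-n^{2/3},\qquad|G_1|\le n|H_1|+n^{2/3},\qquad G_1(A_i)\ge nc(A_i)\ \text{ for all }i\le m.$$
The function $u$ is bounded. Bernstein's inequality, applied to the other $n-1$ subjects for each $A_i$, shows that the failure probabilities under $EE_{Q'}$ are summable. So almost surely the event has $Q'$-probability at least $1/2$ for all large $n$.

Almost surely $\log c_n=na+o(n)$ and $\limsup s/n\le2\varepsilon^2$. Also $a+F_0\pi\ge1-2\varepsilon^2$. Collecting the factors and using (5.3),
$$\liminf\frac{\log Z}n\ge a+F_0\pi-(1+\varepsilon)(|H_1|+|\mu|)-8\varepsilon-2\varepsilon\ge-12\varepsilon.\tag{5.4}$$

*Step 4: the numerator.* Let $f$ be given by (2.6) with $|\phi|\le1$, and let $t=\pm\sqrt\varepsilon$. Inequality (2.9) with $\psi=1-t\phi$ gives
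$$E\Big[Le^{tGf}\prod_{i\le m}(1-t\phi(A_i))\,\Big|\,\mathcal B\Big]\le e^{tG(\pi\phi)}.$$
We have $\pi w\le1$, $|\pi-\pi^2w|\le\varepsilon$ and $|t|\le1/2$. Hence $E_Qe^{tG_2(\pi\phi)}\le2^{M+s}$, and
$$EE_Qe^{tG_1(\pi\phi)}=\Big(1+F_0\frac{t\pi^2w\phi}{1-t\pi w\phi}\Big)^n\le\exp\{n(tF_0(\pi\phi)+3\varepsilon)\}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\prod_{i\le m}(1-t\phi(A_i))\ E_Q(Le^{tGf})\le n^22^{M+s}\exp\{n(tF_0(\pi\phi)+3\varepsilon)\}.$$
By the strong law and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the product on the left is eventually at least
$$\exp\Big\{-n\Big(t\int\phi(A)F_0(A)\lambda(dA)+2\varepsilon\Big)\Big\}.$$
Also $n^22^{M+s}\le e^{\varepsilon n}$ eventually. With (5.4), we conclude that eventually
$$E_\Pi e^{t(Gf-nF_0f)}\le e^{19\varepsilon n},\qquad\text{so}\qquad\Pi\big(|Gf/n-F_0f|>20\sqrt\varepsilon\big)\le2e^{-\varepsilon n}.$$
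The same holds for the estimable function 1. Since $|Ff-Gf/n|\le\big|1-|G|/n\big|$, almost surely for all large $n$,
$$\Pi\big(|Ff-F_0f|>40\sqrt\varepsilon\big)\le4e^{-\varepsilon n}.$$
As $\varepsilon$ was arbitrary, the proof is complete. □

## 6. Remarks on the role of the parametric family.

The prior (2.1) was proposed as a compromise between parametric efficiency and protection against a wrong model. Under the conditions of Theorem 1, with $\tau(x)=o(\sqrt x)$, the protection is complete to first order, because the limit does not involve the $\alpha_\theta$ or $\nu$. For the same reason there is no first-order gain when the family contains $F_0$. Both statements remain true if $M=M_n=o(\sqrt n)$.

Under the conditions of Theorem 2, the posterior of $\theta$ concentrates wherever $\nu_{\mathbf x}$ does. By dominated convergence in (4.1), $s=0$ with probability tending to 1. In that case the factor $k(\beta)$ in Lemma 2 varies over $\theta$ by a ratio of at most $p^{-M}e^{Mm/r}=O_P(1)$. So if $\nu_{\mathbf x}(B)\to0$ in probability for a fixed set $B$, then $EQ(\theta\in B)\to0$, and (4.13) gives $\Pi(\theta\in B)\to0$ in probability. The exact values are a sample from the law proportional to $\pi F_0$. The parametric center is therefore fitted to that biased law, even though the posterior of $F$ is efficient.

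We have not obtained a normal limit when $\pi$ is not bounded away from 0, nor a necessary and sufficient condition for consistency of general mixtures. Theorem 3 does apply to the posterior conditioned on any set of $\theta$ whose parameter measures have a common minorant satisfying (S). Inconsistency therefore requires the posterior of $\theta$ not to concentrate on any such set.
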